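\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\mainmatter

\title{Thresholding Finite Batches to Maximize Expected F1 Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lipton, Elkan and Naryanaswamy showed that, on an infinite population,
the probability threshold that maximizes F1 is half the optimal F1 score.
This paper gives the sharp form of that law for a finite batch.
Let $F^*$ be the best expected F1 score, $k$ the number of predicted positives,
and $\mu$ the expected number of actual positives.
For independent labels, every optimal prediction comes from a threshold
that is at least $F^*/2$ and exceeds $F^*/2$ by at most $F^*/\max\{4k+2,\mu-1\}$.
The lower bound and both leading constants are best possible,
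and the population law follows in the limit.
For each probability $p$, we find the exact cutoffs on $F^*$
that force an example of probability $p$ to be predicted positive or negative.
In particular, the threshold can be as large as about $0.639F^*$, and no larger.
For arbitrarily dependent labels the factor one half fails in both directions,
and we prove sharp bounds that replace it.
\end{abstract}

\keywords{machine learning, F1 score, optimal thresholds, expected test utility, multilabel classification}

\section{Introduction}

A probabilistic classifier that is evaluated by F1 needs a rule for turning probabilities into decisions.
Lipton, Elkan and Naryanaswamy \cite{lipton} found the optimal rule
when the entries of the confusion matrix are population fractions:
an example should be predicted positive when its probability exceeds half the best achievable F1 score.

In practice F1 is computed from counts on a finite batch.
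The counts are random, and they are small when a label is rare
or when the batch consists of the labels of one document.
The quantity to maximize is then the expectation of a ratio, which differs from the ratio of expectations.
Theorem~2 of \cite{lipton} states, without proof, that the threshold is still half the optimum.
Read as a decision rule, this is not correct.
For two examples with probabilities $1$ and $0.45$, the best expected F1 is $0.85$,
and it is achieved only by predicting the second example negative.

In this paper, we determine how the threshold and the best expected score $F^*$ are related in a finite batch.
For independent labels, one direction of the population law holds exactly:
no example with probability at most $F^*/2$ is ever predicted positive.
The other direction needs a correction,
which Theorem~\ref{th:main} bounds with optimal leading constants
in terms of the numbers of predicted and actual positives.
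Theorem~\ref{th:exact} gives the exact correction when nothing is known about those numbers.
The worst batches combine one likely example with a long tail of unlikely ones,
a typical pattern in multilabel classification.

The labels of one instance are often dependent.
Theorem~\ref{th:dep} gives sharp bounds that hold for every joint distribution.
They imply that labels with probability below $(F^*)^2/4$ are predicted negative,
and labels with probability above $1-F^*/2$ are predicted positive.
A short case study illustrates the size of these effects.

\section{Definitions of Performance Metrics}

A batch consists of random labels $Y_1,\dots,Y_n\in\{0,1\}$
with probabilities $p_i=\Pr(Y_i=1)$, not all zero.
All probabilities are conditional on the outputs of the classifier.
Let $A=\sum_i Y_i$ be the number of actual positives and let $\mu=\E A$.
A prediction is the set $S$ of examples predicted positive.
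With $T=\sum_{i\in S}Y_i$ and $m_S=\E T$, its realized and expected F1 scores are
\[
f_S=\frac{2tp}{2tp+fp+fn}=\frac{2T}{|S|+A},\qquad F(S)=\E f_S ,
\]
where $f_\emptyset=0$.\footnote{Some authors award a score of 1 to the empty prediction when $A=0$.
A nonempty prediction that is optimal under that convention is optimal under ours, with the same value,
so all our bounds apply to it. Our sharpness claims refer to the convention $f_\emptyset=0$.}
Let $F^*=\max_S F(S)$ and call $S$ \emph{optimal} if $F(S)=F^*$.
Since $F^*>0$, optimal predictions are nonempty.
We write $S+j$ and $S-j$ for $S\cup\{j\}$ and $S\setminus\{j\}$.
All integrals are over $x\in[0,1]$.

\subsection{Basic Properties of Expected F1}

Let $k=|S|$. Adding an example $j\notin S$ when $k\ge1$, or removing an example $j\in S$ when $k\ge2$,
changes the realized score according to
\begin{equation}\label{eq:step}
f_{S+j}-f_S=\frac{2Y_j-f_S}{k+1+A},\qquad
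f_S-f_{S-j}=\frac{2Y_j-f_S}{k-1+A}.
\end{equation}

Now suppose that the labels are independent. Define the generating functions
\[
g_i(x)=1-p_i+p_ix,\qquad G_i=\prod_{l\ne i}g_l,\qquad G_{ij}=\prod_{l\ne i,j}g_l .
\]
Since $1/(c+1)=\int x^c$, we have
\begin{equation}\label{eq:int}
\frac{F(S)}2=\sum_{i\in S}p_i\,\E\frac1{k+1+A-Y_i}=\sum_{i\in S}p_i\int x^kG_i .
\end{equation}
Also $p_ig_j-p_jg_i=p_i-p_j$, so
\begin{equation}\label{eq:swap}
p_iG_i=p_jG_j+(p_i-p_j)G_{ij}.
\end{equation}
Exchanging $i\in S$ for $j\notin S$ in (\ref{eq:int}) gives the ranking principle of Lewis \cite{lewis}:
if $S$ is optimal, then $p_i\ge p_j$.

Finally, let $\bar f_S=2m_S/(k+\mu)$ be the ratio of expectations.
We have $f_S-2T/(k+\mu)=f_S\,(\mu-A)/(k+\mu)$ and $\E|A-\mu|\le\sqrt\mu$. Therefore
\begin{equation}\label{eq:approx}
|F(S)-\bar f_S|\le\mu^{-1/2}\qquad\text{for all }S.
\end{equation}

\subsection{Multilabel Performance Measures}

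In multilabel classification the labels form a matrix with one row per instance.
Micro F1 scores the whole matrix as one batch.
Macro F1 averages over columns and per instance F1 averages over rows,
so their expectations are maximized one column or one row at a time.
Results about a single batch therefore apply to all three measures.

\section{Prior Work}

The population law is Theorem~1 and Corollary~1 of \cite{lipton}.
For calibrated scores it was also derived by Zhao et al.\ \cite{zhao}.
Koyejo et al.\ \cite{koyejo} extend it to linear-fractional metrics,
and Nordstr\"om et al.\ \cite{nordstrom} obtain it for the Dice score against a marginal function.
Chzhen \cite{chzhen} and Della Vecchia \cite{dellavecchia} give finite-sample guarantees for estimating the threshold.
In all of this work the objective is a ratio of expectations.

For expected F1 with independent labels,
Lewis \cite{lewis} shows that an optimal prediction consists of the $k$ most probable examples for some $k$.
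Ye et al.\ \cite{ye} compute this $k$ in quadratic time.
They also prove that the population and batch approaches achieve asymptotically equal scores,
under the constraint that tied examples are treated alike.
Dembczy\'nski et al.\ \cite{revisited} compare the two approaches for a wider class of metrics.
Dai and Li \cite{daili} describe the optimal rule as an adaptive threshold and contrast it with the law of \cite{lipton}.
With probabilities in decreasing order, they show that the search may stop once $p_1+\dots+p_k\ge(k+n)p_{k+1}$,
a condition that depends on the batch length $n$.
Wang and Dai \cite{rma} prove that $2m_S/(k+\mu+1)$ is within $2/(k+\mu)$ of $F(S)$.
That error is of the same order as the effect of adding one example, so it does not locate the threshold.
To our knowledge, no earlier result bounds the finite-batch threshold sharply in terms of $F^*$.

For dependent labels, Dembczy\'nski et al.\ \cite{gfm} give an exact algorithm,
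Waegeman et al.\ \cite{waegeman} show that rules based on marginal probabilities can be far from optimal,
and Wang and Dai \cite{sld} give approximations under local dependence.
We ask instead which decisions are forced by a marginal probability and the value of $F^*$.

Our tools are classical.
Integrals of generating functions for reciprocal moments go back to Chao and Strawderman \cite{chao},
whose work is applied to the Dice score in \cite{daili,rma}.
Our sign-change arguments are in the style of Karlin and Novikoff \cite{karlin}.
The inequality $\sigma\le w$ in Lemma~\ref{lem:mom} is a known property of distributions
with increasing hazard rate \cite{barlow}.

\section{Optimal Decision Regions for Expected F1 Maximization}

Throughout this section the labels are independent.
We begin with three lemmas.
The first describes what happens when adding an example does not lower the expected score.

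\begin{lemma}\label{lem:in}
Let $j\notin R$ have probability $p>0$, and suppose that $F(R+j)\ge F(R)$. Then $p>F(R+j)/2$.
If $j'\notin R+j$ also has probability $p$, then $F(R+j+j')>F(R+j)$.
\end{lemma}
\begin{proof}
Let $R_0=R$, $R_1=R+j$ and, if $j'$ is given, $R_2=R+j+j'$. Put $r=|R|$ and
\[
\ell=\sum_{i\in R}\frac{p_i}{g_i},\qquad
\ell^\circ=\sum_{i\notin R+j}\frac{p_i}{g_i},\qquad
\zeta=(1-p)\ell-p\,(r+1+x\ell^\circ).
\]
By (\ref{eq:int}) and $G_{j'}=G_j$, we have $F(R_t)/2=\int x^{r+t}G_j\,(g_j\ell+tp)$.
Moreover
\[
1=\int(x^{r+t+1}G_j)'=\int x^{r+t}G_j\,(r+t+1+x\ell+x\ell^\circ).
\]
Subtracting $p$ times this identity gives
\[
u_t:=F(R_t)/2-p=\int x^{r+t}G_j\,\zeta .
\]
Both $(1-p)\ell$ and $-p(r+1+x\ell^\circ)$ are nonincreasing on $(0,1]$.
The first is constant only if it is zero, and the second is negative.
Hence $\zeta$ is continuous, nonincreasing and not identically zero.
Choose $x_0\in[0,1]$ with $(x-x_0)\zeta(x)\le0$ on $(0,1)$.
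Integrating this inequality against $x^rG_j$ and against $(1-x)x^rG_j$ gives
\[
u_1<x_0u_0,\qquad u_1-u_2<x_0(u_0-u_1).
\]
By assumption $u_0\le u_1$. The first inequality then gives $(1-x_0)u_1<0$, so $u_1<0$.
The second gives $u_1<u_2$. \qed
\end{proof}

The second lemma collects the moment inequalities that we need for examples predicted negative.

\begin{lemma}\label{lem:mom}
Let $k\ge1$ and $K=k+1$. Let $H$ be a product of factors $1-t+tx$ with $t\in[0,1]$,
and put $\nu=H'(1)$ and $Z=\int x^kH$.
Let $X$ have density $x^kH/Z$ on $[0,1]$, with mean $\bar x=1-w$ and standard deviation $\sigma$. Then
\begin{enumerate}
\item[(a)] $\bar x/w\ge\max\{K,\;k+\nu-1\}$,
\item[(b)] $w-w^2\le\sigma\le w$,
\item[(c)] $Z\,(\bar x^2-K\sigma^2)\ge\bar xw-\sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The density of $X$ is a mixture of densities $Nx^{N-1}$ with $N\ge K$.
Under such a density, $1-X$ has mean $u=1/(N+1)$ and second moment $2u^2/(1+u)$, which is convex in $u$.
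Hence $w\le1/(K+1)$, that is, $\bar x/w\ge K$. By Jensen's inequality
\[
\sigma^2\ge\frac{2w^2}{1+w}-w^2=w^2\,\frac{1-w}{1+w}\ge w^2(1-w)^2 .
\]

The functions $\eta=H'/H$ and $h=k/x+\eta$ are nonincreasing.
For a polynomial $\psi$, integration by parts gives $\E[\psi(X)h(X)]=\psi(1)/Z-\E\psi'(X)$.
The choices $\psi=1-x$, $(1-x)^2$, $x$ and $x^2$ yield
\begin{align*}
\E[(1-X)h]&=1, & \E[(1-X)^2h]&=2w,\\
\E[X\eta]&=1/Z-K, & \E[X^2\eta]&=1/Z-(K+1)\bar x .
\end{align*}
Since $h\ge h(1)=k+\nu$, the first identity gives $w\le1/(k+\nu)$, which completes (a).
Chebyshev's inequality for monotone functions, with weight $1-X$, gives
\[
\E[(1-X)^2]\;\E[(1-X)h]\le\E[1-X]\;\E[(1-X)^2h].
\]
This says $w^2+\sigma^2\le2w^2$, which completes (b).
With weight $X$ it gives $\E[X]\,\E[X^2\eta]\le\E[X^2]\,\E[X\eta]$, that is,
\[
\bar x/Z-(K+1)\bar x^2\le(\bar x^2+\sigma^2)(1/Z-K).
\]
Rearranging gives (c). \qed
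\end{proof}

\begin{lemma}\label{lem:out}
Let $S$ be optimal with $|S|=k$, and let $j\notin S$ have probability $p>0$. Then $p\le1/2$.
Moreover there are $i\in S$ and $\xi\ge\max\{0,\;\mu-p_i-p-2\}$ such that
\begin{equation}\label{eq:xi}
\frac p{F^*}-\frac12\le\frac{\xi}{\xi^2+(2k+1)\xi+k(k+2)} .
\end{equation}
\end{lemma}
\begin{proof}
Let $N=k+A-Y_j$, so that $N\ge2T$. Conditioning on $Y_j$ in (\ref{eq:step}) gives
\begin{align*}
0\ge F(S+j)-F(S)&=\E\left[\frac2{N+1}\left(p\,\frac{N+1-T}{N+2}-(1-p)\frac TN\right)\right]\\
&\ge(2p-1)\,\E\frac1{N+1}.
\end{align*}
Hence $p\le1/2$.

Let $K=k+1$. By (\ref{eq:int}) and (\ref{eq:swap}),
\begin{align*}
F(S)/2&=kp\int x^kG_j+\sum_{l\in S}(p_l-p)\int x^kG_{lj},\\
F(S+j)/2&=Kp\int x^{k+1}G_j+\sum_{l\in S}(p_l-p)\int x^{k+1}G_{lj}.
\end{align*}
The coefficients $p_l-p$ are nonnegative by the ranking principle.
Choose $i\in S$ to minimize $\int x^{k+1}G_{ij}\big/\int x^kG_{ij}$,
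and apply Lemma~\ref{lem:mom} to $H=G_{ij}$.
The minimum is $\bar x$, and $\nu=\mu-p_i-p$.
Since $F(S+j)\le F(S)=F^*$ and $G_j=g_iH$,
\begin{align*}
\frac{wF^*}2\ge\frac{F(S+j)-\bar xF(S)}2
&\ge pZ\,\E\big[g_i(X)(KX-k\bar x)\big]\\
&=pZ\big[(1-p_i)\bar x+p_i(\bar x^2+K\sigma^2)\big]\\
&\ge pZ\,(\bar x^2+K\sigma^2).
\end{align*}
The last step uses $K\sigma^2\le Kw^2\le\bar xw$. This also shows $K\sigma^2<\bar x^2$, so part (c) gives
\[
\frac{F^*}{2p}\ge\left(\bar x-\frac{\sigma^2}w\right)\frac{\bar x^2+K\sigma^2}{\bar x^2-K\sigma^2}.
\]
The inequality $\bar x-\sigma^2/w\ge(\bar x-\sigma)/(\bar x+\sigma)$ is equivalent to
$(w-\sigma)^2\le(w-\sigma)(w^2+\sigma^2)$, which holds by (b).
With $d=\bar x/\sigma\ge\bar x/w\ge K$ we obtain
\[
\frac{2p}{F^*}\le\frac{(d+1)(d^2-K)}{(d-1)(d^2+K)},
\]
and therefore
\[
\frac p{F^*}-\frac12\le\frac{d-K}{d^2-d+K-K/d}\le\frac{d-K}{d^2-d+K-1}.
\]
This is (\ref{eq:xi}) with $\xi=d-K$, and (a) gives $\xi\ge\max\{0,\nu-2\}$. \qed
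\end{proof}

We can now locate the optimal threshold in every finite batch.

\begin{theorem}\label{th:main}
Let the labels be independent, and let $S$ be any optimal prediction, with $|S|=k$.
Then $S=\{i:p_i>\theta\}$ for a threshold $\theta\le1/2$ that satisfies
\begin{equation}\label{eq:main}
\frac{F^*}2\;\le\;\theta\;\le\;\frac{F^*}2+\frac{F^*}{\max\{4k+2,\;\mu-1\}} .
\end{equation}
\end{theorem}

The bounds do not involve $n$, and they need no assumption on how the probabilities are spread.
They also cover classifiers with arbitrary real-valued scores $s$, by taking $p_i=p(t=1|s_i)$.
With base rate $b$, the condition $p_i>\theta$ then reads
\[
\frac{b\cdot p(s_i|t=1)}{(1-b)\cdot p(s_i|t=0)}>\frac\theta{1-\theta}.
\]
At $\theta=F^*/2$ the right side is $F^*/(2-F^*)$,
which on a population is the Jaccard index that appears in Theorem~1 of \cite{lipton}.

\begin{proof}
No member of $S$ has probability zero, because removing it would increase (\ref{eq:int}).
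For $j\in S$, Lemma~\ref{lem:in} with $R=S-j$ shows that $p_j>F^*/2$
and that no example outside $S$ has probability $p_j$.
Let $\theta$ be the maximum of $F^*/2$ and the probabilities outside $S$.
By the ranking principle, $S=\{i:p_i>\theta\}$.

If $\theta=F^*/2$ we are done. Otherwise Lemma~\ref{lem:out} applies with $p=\theta$, so $\theta\le1/2$.
Since
\[
\xi^2+k(k+2)\ge2\sqrt{k(k+2)}\,\xi\ge(2k+1)\xi,
\]
the right side of (\ref{eq:xi}) is at most $1/(4k+2)$.
It is also at most $1/(\xi+2k+1)$, and $\xi+2k+1\ge(\mu-4)+3$. \qed
\end{proof}

The population law is the limiting case.

\begin{corollary}
Let $p_1,p_2,\dots$ be i.i.d.\ calibrated scores with mean $b>0$,
and let $\theta_n$ be a threshold given by Theorem~\ref{th:main} for the first $n$ examples.
Almost surely, $\theta_n$ converges to half the optimal population F1 score.
\end{corollary}
\begin{proof}
Let $\tau_n$ be the root of the decreasing function $t\mapsto\sum_i(p_i-t)_+-t\mu$.
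This function equals $\max_S\,[m_S-t(|S|+\mu)]$, so $\max_S\bar f_S=2\tau_n$.
In the same way, the optimal population F1 score is $2\tau$, where $\E(p_1-\tau)_+=\tau b$.
The strong law of large numbers gives $\tau_n\to\tau$ and $\mu\to\infty$.
By (\ref{eq:approx}) and (\ref{eq:main}), $\theta_n-\tau_n\to0$. \qed
\end{proof}

\subsection{Sharpness of the Constants}

\begin{proposition}\label{prop:sharp}
(a) For every $p\in(0,1/2]$, there are batches with $F^*$ arbitrarily close to $2p$
in which an optimal prediction contains an example of probability $p$.

(b) For every $c<1$, there are batches with arbitrarily large $k$ in which an optimal prediction
of size $k$ omits an example of probability above $F^*/2+cF^*/(4k)$.
The same is true with $\mu$ in place of $4k$.
\end{proposition}
\begin{proof}
Fix $0<\tau\le\kappa<1-\tau$ and $\tau<q<\tau/\kappa$. For large $N$, take
\[
\left\lfloor\frac{\tau-\kappa q}{1-q}N\right\rfloor,\qquad
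\left\lfloor\frac{\kappa-\tau}{1-q}N\right\rfloor,\qquad
\big\lfloor(1-\kappa-\tau)N^2\big\rfloor
\]
examples of probability $1$, $q$ and $1/N$ respectively, and one more example $j$ of probability $p$.
Let $C$ consist of the first two groups, and let $k=|C|$.
Up to $O(1)$ terms, $k=\kappa N$, $m_C=\tau N$ and $\mu=(1-\kappa)N$.
Every $S$ satisfies
\[
m_S-\tau(|S|+\mu)\le m_C-\tau(k+\mu)+1=O(1).
\]
By (\ref{eq:approx}), $F^*\to2\tau$ uniformly in $p$.
By Theorem~\ref{th:main}, the thresholds tend to $\tau$, so for large $N$ only $C$ and $C+j$ can be optimal.
If $p>\tau$ is fixed, then $C+j$ is optimal. Taking $\kappa=\tau$ and $\tau\uparrow p$ proves (a).

For (b), note that $F(C+j)-F(C)$ is affine in $p$, negative at $0$ and positive at $1$.
Choose $p$ to be its root. Both predictions are then optimal, so $p\to\tau$.
Write $f=f_C$, $\bar f=\bar f_C$, $D=k+1+\mu$ and $W=A-\mu$.
By (\ref{eq:step}), $\E[(2Y_j-f)/(D+W)]=0$.
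Since $D^2/(D+W)=D-W+W^2/(D+W)$,
\begin{equation}\label{eq:expand}
D(2p-F^*)=2p(1-p)-\E[fW]-\E\frac{(2Y_j-f)W^2}{D+W}.
\end{equation}
With $T=\sum_{i\in C}Y_i$ and $U=A-T$, we have the identity
\[
f-\bar f=\frac{(2-\bar f)(T-\E T)-\bar f\,(U-\E U)}{k+A}.
\]
The centered sums are $O(\sqrt N)$ in every $L^r$ norm with $r<\infty$, and $k+A\ge k$.
So replacing $k+A$ by $N$ changes $\E[fW]=\E[(f-\bar f)W]$ by $O(N^{-1/2})$.
Inserting the variances of the independent variables $T$ and $U$ gives
\[
\E[fW]\to(2-2\tau)\,q(\kappa-\tau)-2\tau(1-\kappa-\tau).
\]
In the last term of (\ref{eq:expand}), the same moment bounds let us replace $f$ by $2\tau$
and $W^2/(D+W)$ by $(W-Y_j+p)^2/N$, at a cost of $o(1)$.
As $W-Y_j$ is independent of $Y_j$, that term is $(2p-2\tau)\,O(1)+o(1)=o(1)$. Hence
\[
N\left(\frac p{F^*}-\frac12\right)\to\frac12\left[2-2\tau-\kappa-(1-\tau)\frac q\tau(\kappa-\tau)\right].
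\]
As $q\downarrow\tau$ and then $\tau\downarrow0$, the limit tends to $1-\kappa$.
Thus $k(p/F^*-1/2)$ approaches $\kappa(1-\kappa)$ and $\mu(p/F^*-1/2)$ approaches $(1-\kappa)^2$.
Take $\kappa=1/2$ for the first claim and $\kappa$ small for the second. \qed
\end{proof}

\subsection{The Exact Relationship Between Threshold and Score}

Suppose now that we know only $F^*$ and the probability $p$ of one example.
If $p>1/2$, the example is predicted positive, so let $0<p\le1/2$.
For $\lambda\ge0$ define $I_c=\int x^{c-1}e^{\lambda(x-1)}$.
This is $\E[1/(c+V)]$ for a Poisson variable $V$ with mean $\lambda$.
For $\lambda>0$ and $\varepsilon=e^{-\lambda}$,
\begin{equation}\label{eq:I}
I_2=\frac{\lambda-1+\varepsilon}{\lambda^2},\quad
I_3=\frac{\lambda^2-2\lambda+2-2\varepsilon}{\lambda^3},\quad
I_4=\frac{\lambda^3-3\lambda^2+6\lambda-6+6\varepsilon}{\lambda^4}.
\end{equation}
Define
\begin{align*}
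a(p,\lambda)&=\frac{pI_3}{(1-p)(I_2-I_3)+2p(I_3-I_4)},\\
\Phi(p,\lambda)&=2a(p,\lambda)\,\big[(1-p)I_2+pI_3\big],\\
\varphi(p)&=\inf\{\Phi(p,\lambda):\lambda\ge0,\ a(p,\lambda)\le1\}.
\end{align*}
The ratio $p/a(p,\lambda)$ is the mean of the decreasing function $(1-x)(2p+(1-p)/x)$
under the density proportional to $x^2e^{\lambda x}$.
So $a(p,\lambda)$ is strictly increasing in $\lambda$, starting from $a(p,0)=2p\le1$.
The constraint $a(p,\lambda)\le1$ is equivalent to $p(2I_4-I_3)\le(1-p)(I_2-I_3)$. Substitution gives
\begin{equation}\label{eq:a1}
\frac{\Phi(p,\lambda)}{2p}=\frac{2I_2I_4-I_3^2}{I_2-I_3}\qquad\text{when }a(p,\lambda)=1 .
\end{equation}
We need one elementary estimate of $\varphi$.

\begin{lemma}\label{lem:phi}
For $0<p\le1/2$ we have $2p/\varphi(p)\ge\min\{6/5,\;1.12+0.6p\}$.
\end{lemma}
\begin{proof}
First suppose that $a(p,4)\le1$. By (\ref{eq:I}), with $0.0183<\varepsilon=e^{-4}<0.0184$,
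\begin{align*}
\frac{2p}{\Phi(p,4)}&=\frac{16\,[2+6\varepsilon+p(1-13\varepsilon)]}{(5-\varepsilon)\,[6+2\varepsilon-p(1+3\varepsilon)]}\\
&\ge1.122\,(1+0.3604p)(1+0.1747p)\ge1.12+0.6p .
\end{align*}
Otherwise $a(p,\lambda)=1$ for some $\lambda\in[0,4)$, and it suffices to show that (\ref{eq:a1}) is at most $5/6$.
Equality holds at $\lambda=0$. For $\lambda>0$, let
\begin{align*}
P(\lambda)&=\lambda^6e^{2\lambda}\big[5(I_2-I_3)-6(2I_2I_4-I_3^2)\big]\\
&=e^{2\lambda}(-\lambda^4+14\lambda^3-60\lambda^2+96\lambda-48)\\
&\qquad+e^\lambda(5\lambda^4-2\lambda^3+12\lambda^2-96\lambda+96)-48 .
\end{align*}
Then $P(0)=0$ and $P'(\lambda)=\lambda e^\lambda R(\lambda)$, where
\begin{align*}
R(\lambda)&=e^\lambda(-2\lambda^3+24\lambda^2-78\lambda+72)+5\lambda^3+18\lambda^2+6\lambda-72\\
&=\sum_{r\ge5}2(r-4)(11r-r^2-9)\frac{\lambda^r}{r!}.
\end{align*}
The coefficients are positive for $r\le10$ and negative for $r\ge11$, so $R(\lambda)/\lambda^{10}$ is decreasing.
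Since $R(4)=16e^4+560>0$, both $R$ and $P$ are positive on $(0,4]$. \qed
\end{proof}

\begin{theorem}\label{th:exact}
Let the labels be independent, and consider an example of probability $p\in(0,1/2]$.
Every optimal prediction omits it if $F^*\ge2p$, and contains it if $F^*<\varphi(p)$.
For each $p$, the cutoff $2p$ cannot be lowered and the cutoff $\varphi(p)$ cannot be raised.
\end{theorem}
\begin{proof}
The claims about $2p$ follow from Theorem~\ref{th:main} and Proposition~\ref{prop:sharp}(a).
Let $S$ be optimal, let $j\notin S$ have probability $p$, and write $k=|S|$ and $m=m_S$.
We show that $F^*\ge\varphi(p)$, and then that this bound is approached.

\emph{Case $m\le1$.}
Let $L=\prod_{i\in S}g_i$, $Q=\prod_{i\notin S+j}g_i$ and $H=x^{k-1}QL'/m$.
By Rolle's theorem all roots of $L'$ are real and nonpositive, and $L'(1)=m$.
So $H$ is a product of factors $1-t+tx$ with $t\in[0,1]$.
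In particular $0<H\le1$ on $(0,1]$, $H(1)=1$, and $\log H$ is concave. By (\ref{eq:int}),
\[
\frac{F(S)}2=m\int xg_jH,\qquad \frac{F(S+j)}2=\int x^{k+1}Q\,(g_jL'+pL).
\]
Each $i\in S$ has $g_i\ge1-m+mx$, so $L'/L\le m/(1-m+mx)$. Hence
\begin{equation}\label{eq:chi}
0\le\frac{F(S)-F(S+j)}2\le\int xg_jH\chi,\qquad
\chi=m(1-x)-p(1-m+mx)\frac x{g_j}.
\end{equation}
The function $\chi$ is decreasing.
Choose $\lambda\ge0$ so that $H_\lambda=e^{\lambda(x-1)}$ satisfies $\int xg_jH_\lambda=\int xg_jH$.
The function $\log H-\log H_\lambda$ is concave and vanishes at $1$.
So there is $x_0\in[0,1]$ with $H\le H_\lambda$ to the left of $x_0$ and $H\ge H_\lambda$ to the right. Therefore
\[
\int xg_j(H-H_\lambda)\chi=\int xg_j(H-H_\lambda)\big(\chi-\chi(x_0)\big)\le0 .
\]
Together with (\ref{eq:chi}) this gives
\[
0\le\int xg_jH_\lambda\chi=m\big[(1-p)(I_2-I_3)+2p(I_3-I_4)\big]-pI_3 .
\]
Thus $a(p,\lambda)\le m\le1$, and $F^*=2m[(1-p)I_2+pI_3]\ge\Phi(p,\lambda)\ge\varphi(p)$.

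\emph{Case $m>1$.}
Here $k\ge2$, so $\rho=2p/F^*$ is at most $6/5$ by Theorem~\ref{th:main}.
By Lemma~\ref{lem:phi} it suffices to show $\rho\le1.12+0.6p$, and we may assume $\rho>1.12$.
Take $i$ and $\xi$ from Lemma~\ref{lem:out} and put $y=\xi+k-2$.
Since $\rho>1$, we have $y\ge\xi>0$, and (\ref{eq:xi}) gives
\[
\rho-1\le\frac2{\xi+2k+1+k(k+2)/\xi}\le\frac{2y}{y^2+5y+8}.
\]
Let $c=k+1+\mu$. By (\ref{eq:int}), the assumption $m>1$, and two uses of Jensen's inequality,
\[
\frac{F^*}2\ge\sum_{l\in S}\frac{p_l}{c-p_l}\ge\frac{p_i}{c-p_i}+\frac{1-p_i}c\ge\frac1{c-p_i^2}.
\]
Also $\mu-p_i^2\le\xi+2+p+p_i(1-p_i)\le\xi+3$, so $c-p_i^2\le y+6$.
Hence $0.6p=0.3\rho F^*\ge2/(3(y+6))$. It remains to check that
\[
\frac{2y}{y^2+5y+8}\le\frac3{25}+\frac2{3(y+6)} .
\]
After clearing denominators this reads $9y(y-3)^2+(53y^2-389y+832)\ge0$.
It holds because the quadratic has negative discriminant.

\emph{Sharpness.}
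The batch with two probabilities $2p$ and $p$ has $F(\{1\})=F(\{1,2\})=\Phi(p,0)$, so $\{1\}$ is optimal.
Next let $\lambda>0$ and $a(p,\lambda)<a'\le1$.
Take $p_1=a'$, $p_2=p$, and $N$ further examples of probability $\lambda/N$.
Their generating function tends uniformly to $H_\lambda$ as $N\to\infty$. So
\begin{align*}
F(\{1\})&\to2a'\big[(1-p)I_2+pI_3\big],\\
F(\{1\})-F(\{1,2\})&\to2pI_3\big[a'/a(p,\lambda)-1\big]>0 .
\end{align*}
For large $N$, Theorem~\ref{th:main} excludes the examples of probability $\lambda/N$.
Since $a'>p$, the optimal prediction is $\{1\}$.
Letting $a'\downarrow a(p,\lambda)$ brings $F^*$ arbitrarily close to $\Phi(p,\lambda)$.
Finally, a value $\lambda>0$ with $a(p,\lambda)=1$ is a limit of smaller values, which have $a(p,\lambda)<1$. \qed
\end{proof}

\begin{corollary}\label{cor:const}
The smallest constant $c^*$ such that the threshold in Theorem~\ref{th:main}
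can always be chosen with $\theta\le c^*F^*$ is
\[
c^*=\sup_{\lambda\ge0}\frac{I_2-I_3}{4I_2I_4-2I_3^2}.
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{th:exact}, $c^*$ is the supremum of $p/\Phi(p,\lambda)$ subject to $a(p,\lambda)\le1$. We have
\[
\frac{2p}{\Phi(p,\lambda)}=\frac{(1-p)(I_2-I_3)+2p(I_3-I_4)}{I_3\,[(1-p)I_2+pI_3]}.
\]
The denominator decreases in $p$. The numerator does not, because
\[
2(I_3-I_4)=\E\frac2{(3+V)(4+V)}\ge\E\frac1{(2+V)(3+V)}=I_2-I_3 .
\]
So for each $\lambda$ the best $p$ is the largest feasible one.
It has $a(p,\lambda)=1$, and (\ref{eq:a1}) applies. \qed
\end{proof}

Numerical evaluation with (\ref{eq:I}) gives $c^*\approx0.639$, near $\lambda=2.55$.
No proof depends on this decimal value.

\subsection{Consequences for Classifier Design}

Theorem~\ref{th:main} shows that an optimal prediction never separates two examples of equal probability.
For F1, the constraint on ties in \cite{ye} is therefore satisfied automatically.
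If all probabilities are equal, the only optimal prediction is the whole batch.
This is the uninformative classifier observation of \cite{lipton},
whose proof there treats the number of actual positives as fixed.

The batch observation of \cite{lewis,lipton} is that the decision on one example depends on the others.
Theorem~\ref{th:exact} shows how much of this dependence is captured by the single number $F^*$:
the rest of the batch can matter further only when $\varphi(p)\le F^*<2p$.
For example, $\varphi(1/2)=5/6$, so an example of probability $1/2$ is predicted positive in every batch with $F^*<5/6$.

\section{Multilabel Setting}

For micro F1 the value of $\mu$ is large, and for independent labels Theorem~\ref{th:main}
puts the threshold within a relative error $2/(\mu-1)$ of $F^*/2$.
For per instance F1 the batch has few positives and its labels may be strongly dependent.
An optimal prediction then need not be a threshold rule \cite{gfm,waegeman}.
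Still, $F^*$ decides the labels whose probabilities are sufficiently low or high.

\begin{theorem}\label{th:dep}
Let the labels have any joint distribution, let $S$ be optimal, and let label $j$ have probability $p$.
\begin{enumerate}
\item[(a)] If $j\in S$, then $F^*\le2\sqrt{p(1-p)}$ when $p\le1/5$, and $F^*\le2(1+p)/3$ when $p\ge1/5$.
\item[(b)] If $j\notin S$, then $F^*\le2(1-p)$.
\end{enumerate}
Each bound is the supremum of the possible values of $F^*$,
for every $p\in(0,1/2]$ in (a) and every $p\in[1/2,1)$ in (b).
\end{theorem}

In particular, $p\ge(F^*)^2/4$ for a label predicted positive, and $p\le1-F^*/2$ for a label predicted negative.

\begin{proof}
Write $k=|S|$ and $f=f_S$.

(a) If $k=1$, then $F^*\le p$, which implies the claim.
Otherwise let $\omega=(2k-2)/(k-1+A)$. By (\ref{eq:step}), $\E[\omega(2Y_j-f)]\ge0$.
If $Y_j=0$, then $T\le k-1$, so $\omega\ge f$.
If $Y_j=1$, we use $\omega\le2k/(k+A)\le2-f$ and $(2-f)^2\le4-3f$. Hence
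\begin{equation}\label{eq:dep}
0\le\E\big[Y_j(4-3f)-(1-Y_j)f^2\big].
\end{equation}
Since $f^2\ge3f-2$ on $[0,1]$, this gives $3F^*\le4p+2(1-p)$, the second bound.
For $t\in(0,1]$ we have $4-3f\le4-2tf$ and $f^2\ge2tf-t^2$,
so (\ref{eq:dep}) also gives $2tF^*\le4p+t^2(1-p)$.
This forces $p>0$, and for $p\le1/5$ the choice $t=2\sqrt{p/(1-p)}$ yields the first bound.

(b) Let $\omega=(2k+1)/(k+1+A)$. By (\ref{eq:step}), $\E[\omega(2Y_j-f)]\le0$.
When $A>0$, the weight $\omega$ lies between $1$ and $k/A$, and
\[
\frac f{2-f}=\frac T{k+A-T}\le\min\left\{\frac kA,\frac Ak\right\}.
\]
Hence $\omega(2-f)\ge f$ and $\omega f\le2-f$. Both inequalities are trivial when $A=0$.
Thus $\omega(2Y_j-f)\ge f-2(1-Y_j)$, and taking expectations proves (b).

\emph{Sharpness.}
We use a core $C+j$ of labels, with $|C|=k$.
An outcome $(B,r)$ has the subset $B$ of the core positive, together with $r$ labels outside the core.
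These $r$ labels form one of $M$ disjoint blocks, chosen uniformly at random.
For subsets of the core, $F$ does not depend on $M$.
A prediction $S$ contains on average at most $|S|/M$ labels of the chosen block,
so $F(S)\le F(S\cap(C+j))+2/M$.
For large $M$, the core part of every optimal prediction is therefore optimal among subsets of the core.
It suffices to compare those subsets.

For $p\le1/5$, give $(\{j\},0)$ probability $p$ and $(C,r)$ probability $1-p$.
Let $k\to\infty$ with $2k/(2k+r)\to t$, where $0<t<2\sqrt{p/(1-p)}$.
The best subset without $j$ is $C$, and
\[
F(C)\to(1-p)t,\qquad k\,[F(C+j)-F(C)]\to2p-(1-p)t^2/2>0 .
\]
So $j$ is predicted positive for large $k$. Now let $t\uparrow2\sqrt{p/(1-p)}$.

For $1/5<p\le1/2$, give $(\{j\},0)$, $(C+j,0)$ and $(C,0)$ the probabilities $q$, $p-q$ and $1-p$,
where $(1-2p)/3<q<p$. Again the best subset without $j$ is $C$, and as $k\to\infty$,
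\[
F(C)\to1-q,\qquad k\,[F(C+j)-F(C)]\to(3q-1+2p)/2>0 .
\]
Now let $q\downarrow(1-2p)/3$.

For (b), give $(C,0)$, $(C+j,0)$ and $(\{j\},r)$ the probabilities $1-p$, $q$ and $p-q$, where $0<q<1-p$.
The last outcome contributes at most $2/r$ to any score.
On the first two outcomes, adding a missing member of $C$ always raises the score,
and $C$ beats $C+j$ by a total of $(1-p-q)/(2k+1)$.
So for large $r$ the only best subset is $C$, and $F(C)=1-p+2kq/(2k+1)$.
Now let $k\to\infty$ and $q\uparrow1-p$. \qed
\end{proof}

\section{Case Study}

Consider tagging one document from a large vocabulary, as in the MeSH task of \cite{lipton},
with per instance F1 as the metric. We use idealized probabilities so that every number can be computed exactly.

Suppose first that the tags are independent.
One tag is certain, a second has probability $p$,
and each of $N$ rare tags has probability $2/N$, with $N\to\infty$.
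At $\lambda=2$, (\ref{eq:I}) gives $I_2-I_3=e^{-2}/2$ and $2I_4-I_3=e^{-2}$, so $a(1/3,2)=1$.
The second tag becomes worth predicting at $p=1/3$, where $F^*=(3+e^{-2})/6\approx0.523$.
The population law would place the threshold at $0.261$.
The true ratio of threshold to score is $0.638$, close to the worst case in Corollary~\ref{cor:const}.

Suppose instead that the topic of the document is ambiguous.
With probability $3/4$ exactly five given tags apply, and otherwise only a sixth tag applies.
A prediction without the sixth tag scores at most $3/4$.
A prediction with the sixth tag and $t$ of the others scores $\frac34\cdot\frac{2t}{t+6}+\frac14\cdot\frac2{t+2}$,
which is largest at $t=5$, where it equals $58/77>3/4$.
So a tag of probability $1/4$ is predicted although $F^*/2\approx0.377$.
By Theorem~\ref{th:main}, this cannot happen for independent tags.

\section{Discussion}

We have shown that, for independent labels, half the best expected F1 score
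is a lower bound on the optimal threshold in every finite batch.
The threshold exceeds it by a relative amount of at most $1/(2k+1)$, and at most about $2/\mu$.
Both leading constants are sharp, and the exact worst case at each probability is given by the function $\varphi$.
The population law is thus accurate for common labels and for micro averaging,
while for a single instance the correct threshold can be about $28\%$ higher.
Under arbitrary dependence, the weaker bounds of Theorem~\ref{th:dep} are the best possible.

These results assume that the probabilities are correct, so they do not address estimation error.
We have also not determined the best constant in (\ref{eq:main}) for each fixed $k\ge2$,
or the corresponding cutoffs for $F_\beta$ with $\beta\ne1$.

\begin{thebibliography}{10}

\bibitem{barlow}
Barlow, R.E., Marshall, A.W., Proschan, F.: Properties of probability distributions with monotone hazard rate.
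Annals of Mathematical Statistics 34, 375--389 (1963)

\bibitem{chao}
Chao, M.T., Strawderman, W.E.: Negative moments of positive random variables.
Journal of the American Statistical Association 67, 429--431 (1972)

\bibitem{chzhen}
Chzhen, E.: Optimal rates for F-score binary classification. arXiv:1905.04039 (2019)

\bibitem{daili}
Dai, B., Li, C.: RankSEG: A consistent ranking-based framework for segmentation.
Journal of Machine Learning Research 24 (2023)

\bibitem{dellavecchia}
Della Vecchia, A.: Post-processing guarantees for classification under linear-fractional performance metrics.
arXiv:2612.30340 (2026)

\bibitem{revisited}
Dembczy\'nski, K., Kot{\l}owski, W., Koyejo, O., Natarajan, N.:
Consistency analysis for binary classification revisited. In: ICML, pp. 961--969 (2017)

\bibitem{gfm}
Dembczy\'nski, K., Waegeman, W., Cheng, W., H\"ullermeier, E.: An exact algorithm for F-measure maximization.
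In: Neural Information Processing Systems (2011)

\bibitem{karlin}
Karlin, S., Novikoff, A.: Generalized convex inequalities. Pacific Journal of Mathematics 13, 1251--1279 (1963)

\bibitem{koyejo}
Koyejo, O., Natarajan, N., Ravikumar, P., Dhillon, I.S.:
Consistent binary classification with generalized performance metrics.
In: Neural Information Processing Systems (2014)

\bibitem{lewis}
Lewis, D.D.: Evaluating and optimizing autonomous text classification systems. In: SIGIR, pp. 246--254 (1995)

\bibitem{lipton}
Lipton, Z.C., Elkan, C., Naryanaswamy, B.: Thresholding classifiers to maximize F1 score. arXiv:1402.1892 (2014)

\bibitem{nordstrom}
Nordstr\"om, M., et al.: On image segmentation with noisy labels:
Characterization and volume properties of the optimal solutions to accuracy and Dice. arXiv:2206.06484 (2022)

\bibitem{waegeman}
Waegeman, W., Dembczy\'nski, K., Jachnik, A., Cheng, W., H\"ullermeier, E.:
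On the Bayes-optimality of F-measure maximizers. Journal of Machine Learning Research 15, 3513--3568 (2014)

\bibitem{rma}
Wang, Z., Dai, B.: RankSEG-RMA: An efficient segmentation algorithm via reciprocal moment approximation.
In: Neural Information Processing Systems (2025)

\bibitem{sld}
Wang, Z., Dai, B.: On the relaxation of conditional independence assumption for image segmentation.
arXiv:2609.38930 (2026)

\bibitem{ye}
Ye, N., Chai, K.M.A., Lee, W.S., Chieu, H.L.: Optimizing F-measures: A tale of two approaches. In: ICML (2012)

\bibitem{zhao}
Zhao, M.J., Edakunni, N., Pocock, A., Brown, G.: Beyond Fano's inequality:
Bounds on the optimal F-score, BER, and cost-sensitive risk and their implications.
Journal of Machine Learning Research 14, 1033--1090 (2013)

\end{thebibliography}

\end{document}
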